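\documentclass[11pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,hyperref}
\newcommand{\R}{\mathbb{R}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\na}{\nabla}
\newcommand{\al}{\alpha}
\newcommand{\ep}{\epsilon}
\newcommand{\lam}{\lambda}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\one}{\mathbf{1}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\pf}[1]{\noindent\textit{Proof of #1.}\ }
\newcommand{\done}{\hfill$\Box$\par\medskip}
\numberwithin{equation}{section}

\begin{document}
\title{Tight Lower Bounds for Cyclic Coordinate Descent on Polytopes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The methods PolyCD and PolyCDwA of Mazumder and Wang minimize an $L$-smooth convex function over a polytope of diameter $D$ by cycling through its $M$ vertices. Their guarantee after $T$ passes is $O(MLD^2/T)$, which is $M$ times that of the Frank-Wolfe method. We prove that this factor is necessary. For every large $M$ divisible by $8$ and every $T\ge M$, both methods have error $\Omega(MLD^2/T)$ when they minimize the squared norm over a suitably ordered prism in $\R^3$, with line search or with gradient steps. Prisms of facial distance $O(D/M^2)$ show that the linear rate of PolyCDwA is also sharp, up to a constant in the exponent. Damping the gradient steps by a fixed factor improves $M$ to $\sqrt M$, and no further. With exact line search, the factor $M$ persists on the standard simplex and the $\ell_1$-ball, even if the order is shuffled once at random: for $T$ large enough in terms of $M$, a single smooth convex objective (depending on $T$) and a single starting vertex give error $\Omega(ML/T)$ for $99\%$ of all orders.
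\end{abstract}

\section{Introduction}

Cyclic coordinate descent (CCD) is a standard tool for large problems in statistics and machine learning, because each of its steps is cheap \cite{wright}. In its usual form it needs a constraint set that is a product over the coordinates. Mazumder and Wang \cite{mw} extended it to problems of the form
\begin{equation}\label{problem}
\min~ f(x)\quad\text{s.t.}\quad x\in S,
\end{equation}
where $f$ is convex and $L$-smooth, and $S$ is a polytope with vertices $v^1,\dots,v^M$ and diameter $D$. Their method PolyCD visits the vertices in a fixed order and moves toward each of them in turn. The variant PolyCDwA may also move away from a vertex. They prove that both methods have error $O(MLD^2/T)$ after $T$ passes, and that PolyCDwA converges linearly if $f$ is strongly convex.

Both guarantees carry a factor $M$ that is absent from the corresponding Frank-Wolfe (FW) rates. One may suspect that it is an artifact. It enters the proofs through a single use of the Cauchy-Schwarz inequality, and PolyCDwA needs only a few dozen passes in the experiments of \cite{mw}. One may also hope that it disappears in low dimension, on the simplex, or after a random shuffle of the vertices. In this paper we show that none of these suffices.

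\begin{itemize}
\item \emph{Three dimensions.} The bound $O(MLD^2/T)$ is attained, for $T\ge M$, by $f(x)=\frac L2\|x\|^2$ on a prism in $\R^3$ with a suitable order of the vertices. This holds for both methods and both step-size rules of \cite{mw} (Theorem~\ref{thm:sub}). Thin prisms also attain the linear rate of PolyCDwA, for every condition number (Theorem~\ref{thm:lin}).
\item \emph{Shorter steps.} If gradient steps are multiplied by a fixed $\theta\in(0,1]$, the worst-case error for $T\ge M$ is of exact order $(\theta M+1/\theta)LD^2/T$ (Theorem~\ref{thm:damp}).
\item \emph{The simplex, in a random order.} With exact line search, the bound is attained on the standard simplex and the $\ell_1$-ball when $T$ is large in terms of $M$. The objective and the starting point can be fixed before the order is drawn (Theorem~\ref{thm:simplex} and Corollary~\ref{cor:ball}).
\end{itemize}
Here ``attained'' means up to a constant factor, and $M$ is a large multiple of $8$. The instances for the sublinear bounds depend on $T$. The instance for the linear rate works for all $T$ at once.

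\subsection{Related literature}
We are not aware of an earlier lower bound that grows with $M$ for either method. The closest results concern the two algorithms from which PolyCD is derived.

\subsubsection{Frank-Wolfe methods}
FW has error $O(LD^2/T)$ \cite{jaggi}, and its away-step variant converges linearly on strongly convex problems, at a rate governed by the facial distance \cite{lj,pr}. Lower bounds for FW go back to \cite{cc}; see \cite{jaggi} for the simplex and \cite{halbey} for recent work on strongly convex sets. They cannot detect a factor $M$, since FW has none. The same is true if one vertex is drawn independently at each step: with line search, the expected error after $MT$ steps is $O((LD^2+f(x^0)-f^*)/T)$ \cite{kpa}. Theorem~\ref{thm:simplex} therefore separates a single shuffle from independent sampling by a factor of order $M$.

In the proof of that theorem we prescribe trajectories first and fit a convex function to them afterwards. This approach is used for non-convergence examples in \cite{bp,bcp}. We carry it out with the interpolation theorem of Taylor, Hendrickx and Glineur \cite{thg}.

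\subsubsection{Coordinate descent methods}
Sun and Ye \cite{sy} gave unconstrained quadratics in $n$ variables on which CCD, in any fixed order, is slower than randomized coordinate descent by a factor of order $n^2$. Drawing a new order in each pass repairs their example \cite{lw}. Kamri et al.\ \cite{kghn} prove a lower bound for cyclic block gradient steps on coordinate-wise smooth functions. These results use fixed search directions and steps of either sign. In PolyCD the directions $v^i-x$ depend on the iterate, the steps are nonnegative, and every step shrinks the weights of all other vertices, so different examples are needed.

Two familiar effects appear in our examples. Cyclic projections along slowly rotating directions make little progress (see e.g.\ \cite{oz}), and coordinate minimization can stall at a kink of a convex function. The improvement to a square root by shorter steps is known for unconstrained CCD \cite{bt,wright}. The upper bound in Theorem~\ref{thm:damp} combines that idea with the argument of \cite{mw}; the new part is the lower bound.

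\subsection{Notations and preliminaries}
We write $\|\cdot\|$ for the Euclidean norm, $[M]=\{1,\dots,M\}$, and $\Delta_M$ for the standard simplex with vertices $e_1,\dots,e_M$. The all-ones vector is $\one$, and $\one_U$ is the indicator vector of a set $U$. All objectives are convex and $L$-smooth on the whole space, and $f^*$ is the optimal value of \eqref{problem}. The letter $c$ denotes positive absolute constants, which we have not tried to optimize. The facial distance $\psi_S$ is the least distance between a nonempty proper face of $S$ and the convex hull of the vertices outside that face.

In pass $t=0,1,\dots$, both methods start from $x^{t,0}=x^t$, compute
\[
x^{t,i}=x^{t,i-1}+\al_{t,i}(v^i-x^{t,i-1}),\qquad i=1,\dots,M,
\]
and set $x^{t+1}=x^{t,M}$. PolyCD chooses $\al_{t,i}$ in $[0,1]$. PolyCDwA maintains the iterate as a convex combination of the vertices and chooses $\al_{t,i}$ in $[-\lam_i/(1-\lam_i),1]$, where $\lam_i$ is the current weight of $v^i$. With $x=x^{t,i-1}$, \emph{exact line search} minimizes $f(x+\al(v^i-x))$ over this interval, and a \emph{gradient step} minimizes
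\begin{equation}\label{grad}
\al\la\na f(x),v^i-x\ra+\frac{L\al^2}{2}\|v^i-x\|^2 .
\end{equation}
For both methods and both rules, Theorems 2.1 and 3.1 of \cite{mw} give\footnote{Their bounds also contain the term $f(x^1)-f^*$, which is at most $LD^2$. Indeed, a vertex $v$ minimizing $\la\na f(x^*),\cdot\ra$ at an optimal $x^*$ has $f(v)\le f^*+LD^2/2$, and after the visit to $v$ the objective is at most $f(v)+LD^2/2$.}
\begin{equation}\label{ub1}
f(x^t)-f^*\le LD^2\min\{1,16M/t\},\qquad t\ge1.
\end{equation}
If $f$ is $\mu$-strongly convex, Theorem 3.2 of \cite{mw} gives, for PolyCDwA,
\begin{equation}\label{ub2}
f(x^t)-f^*\le\Big(\frac{G}{1+G}\Big)^t(f(x^0)-f^*),\qquad G=2+\frac{16MLD^2}{\mu\psi_S^2}.
\end{equation}

Section~\ref{sec:prism} treats the prism, Section~\ref{sec:simplex} the simplex, and Section~\ref{sec:app} the $\ell_1$-ball. All proofs are in the appendices.

\section{A hard instance in three dimensions}\label{sec:prism}
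Let $M$ be a multiple of $8$, and put
\[
\delta=4\pi/M,\qquad u_k=(\cos k\delta,\sin k\delta),\qquad u_k^\perp=(-\sin k\delta,\cos k\delta).
\]
For $H>0$, let $S_H\subset\R^2\times\R$ be the polytope with the ordered vertices
\begin{equation}\label{prism}
v^{2k-1}=(u_k,-H),\qquad v^{2k}=(u_k^\perp,H),\qquad k\in[M/2].
\end{equation}
This is a right prism over a regular polygon, with $D^2=4(1+H^2)$. The order alternates between the bottom and the top face, with the top a quarter turn ahead. For $0<\mu\le L$ we minimize
\begin{equation}\label{quad}
f(y,h)=\frac L2\|y\|^2+\frac\mu2h^2,
\end{equation}
so the solution is the center of the prism and $f^*=0$.

To see why this is slow, take $L=\mu=1$ and a point whose height $h$ is a small fixed fraction of $H$. There is a horizontal position $y\approx hH(u_k-u_k^\perp)$ at which neither $v^{2k-1}$ nor $v^{2k}$ offers any descent. The next two vertices are rotated by $\delta$. They produce steps of order $H^2\delta$, which rotate $y$ by the same angle. One step goes down and the other goes up, and the changes in height cancel to first order. Vertices with a slope of order $H^2$ always exist, but they stay on the far side of the polygon. A pass thus gains only about $M(H^2\delta)^2$, or $H^4/M$, out of an error of order $H^2$.

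\subsection{Lower bounds}
The mechanism does not depend on the details of the step-size rule. Let $\al^*$ be the minimizer of $f(x+\al(v^i-x))$ over $\al\in\R$. For $\theta\in(0,1]$, we only require
\begin{equation}\label{adm}
\theta\al^*\le\al_{t,i}\le\al^*\qquad\text{whenever }\al^*\in[0,1].
\end{equation}
When $\mu=L$, line search and gradient steps both satisfy \eqref{adm} with $\theta=1$.

\begin{theorem}\label{thm:sub}
(Sublinear rate) Let $M$ be a multiple of $8$, let $\theta\in(0,1]$ satisfy $\theta M\ge320$, and let $T\ge1$. There are $H>0$ and $x^0\in S_H$ such that, for $f(x)=\frac L2\|x\|^2$, PolyCD and PolyCDwA with any steps satisfying \eqref{adm} have
\[
f(x^T)-f^*\ge c\,LD^2\min\{1,\theta M/T\}.
\]
\end{theorem}

Together with \eqref{ub1}, this determines the worst-case error of both methods under both rules. It is of order $LD^2\min\{1,M/T\}$, already in $\R^3$.

\begin{theorem}\label{thm:lin}
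(Strongly convex, linear rate) Let $M\ge640$ be a multiple of $8$, let $0<\mu\le L$, and let $0<H\le16/M^2$. Then $S=S_H$ has $\sqrt2H\le\psi_S\le2H$. For the objective \eqref{quad} there is a non-optimal $x^0\in S$ such that PolyCDwA, with line search or gradient steps, satisfies
\[
f(x^t)-f^*\ge\exp\Big(-2\cdot10^4\,\frac{\mu\psi_S^2}{MLD^2}\,t\Big)(f(x^0)-f^*)\qquad\forall\,t\ge0 .
\]
\end{theorem}

Thus $G$ in \eqref{ub2} has the right joint dependence on $M$, $L/\mu$ and $D/\psi_S$ in the range $\psi_S/D=O(M^{-2})$. On these instances PolyCDwA never takes an away step.

\subsection{Damped steps}
A \emph{$\theta$-damped step} is the gradient step \eqref{grad} with $L/\theta$ in place of $L$. Theorem~\ref{thm:sub} leaves room for such steps to help, and the next result says how much they do.

\begin{theorem}\label{thm:damp}
(Damped steps) Let $\theta\in(0,1]$, and run PolyCD or PolyCDwA with $\theta$-damped steps.

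(1) For every instance of \eqref{problem} and every $t\ge1$, we have $f(x^t)-f^*\le(32\theta M+8/\theta)LD^2/t$.

(2) For every multiple $M$ of $8$ and every $T\ge M$, there is an instance with at most $M$ vertices on which $f(x^T)-f^*\ge c\,(\theta M+1/\theta)LD^2/T$.
\end{theorem}

The best fixed damping is therefore of order $M^{-1/2}$, and its worst-case error is of order $\sqrt M LD^2/T$. Some restriction on the step-size rule is needed in these lower bounds. As in lazy FW methods \cite{bpz}, one can skip every vertex with $\la\na f(x),x-v^i\ra\le\ep$ and take gradient steps at the others. A pass then either certifies an error of at most $\ep$ or gains at least $\min\{\ep/2,\ep^2/(2LD^2)\}$, whatever $M$ is.

\section{The standard simplex and random orders}\label{sec:simplex}
The prism has nearly coincident vertices and a carefully chosen order. The vertices of $\Delta_M$ are orthonormal, and all of their orders are geometrically alike. With exact line search, the factor $M$ is nevertheless still present.

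\begin{theorem}\label{thm:simplex}
(Simplex, exact line search) Let $M$ be a multiple of $8$ and $L>0$. Run PolyCD or PolyCDwA on $\Delta_M$ with exact line search, using the same order in every pass.

(1) If $M\ge24$ and $T\ge13M^7$, then for every order there are an $L$-smooth strongly convex $f$ and a point $x^0\in\Delta_M$ such that $f(x^T)-f^*\ge c\,ML/T$.

(2) For every $\rho\in(0,1)$ there are constants $c_\rho>0$ and $M_\rho$ with the following property. If $M\ge M_\rho$ and $T$ is large enough in terms of $M$ and $\rho$, then there are an $L$-smooth strongly convex $f$ and a vertex $x^0$ such that
\[
f(x^T)-f^*\ge c_\rho\,ML/T
\]
for at least a fraction $1-\rho$ of the $M!$ orders.
\end{theorem}

Since $D^2=2$, both parts match \eqref{ub1}. By part (2), shuffling once cannot replace $M$ in \eqref{ub1} by any $o(M)$, either in expectation or with a fixed positive probability. Strong convexity is there to make the line searches unique, so that the result does not depend on tie-breaking. Its modulus depends on $M$ and $T$.

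In the construction, progress requires moving mass among a few coordinates. The gradient, of size $\ep$, can signal this need on either of two pairs of coordinates that lie on opposite sides of the cycle. While one pair is being visited, the signal is on the other. Moving it across in one step would force a decrease of order $\ep^2/L$. We let the other vertices move it in about $M$ small increments, and the decrease per pass is then of order $\ep^2/(ML)$.

For part (2), one convex function must contain such a trajectory for most orders. The first pass records the order in very small coordinates of the iterate. The second pass converts this record into a point on a moment curve. From then on, the trajectories of different orders are separated by hyperplanes and do not interfere.

We make no claim here about quadratic objectives, about gradient steps on the simplex, or about drawing a new order in each pass. We have not estimated the threshold on $T$ in part (2).

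\section{Applications}\label{sec:app}
We give two consequences for the $\ell_1$-ball, which is the main constraint set in the experiments of \cite{mw}.

\begin{corollary}\label{cor:ball}
($\ell_1$-ball) Theorem~\ref{thm:simplex} remains true for the unit $\ell_1$-ball of $\R^M$ and orders of its $2M$ vertices.
\end{corollary}

For least squares, it is natural to fix the norms of the columns of the design matrix instead of $L$. With this normalization, four observations are enough.

\begin{corollary}\label{cor:lasso}
($\ell_1$-constrained least squares) Let $M\ge320$ be a multiple of $8$ and $T\ge1$. There are a matrix $X\in\R^{4\times M}$ whose columns have equal norm at most $2$, a vector $y$ of norm $2$, and a feasible $x^0$ with the following property. For $f(x)=\frac12\|Xx-y\|^2$ on the unit $\ell_1$-ball, both methods with exact line search and the order $e_1,-e_1,\dots,e_M,-e_M$ have $f(x^T)-f^*\ge c\min\{1,M/T\}$.
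\end{corollary}

On the same instance, FW has error $O(1/T)$ after $T$ iterations, each of cost $O(M)$.

\appendix
\section{Proofs for Section~\ref{sec:prism}}
All three lower bounds use the following lemma.

\begin{lemma}\label{lem:prism}
Let $M$ be a multiple of $8$, $\theta\in(0,1]$, $\theta M\ge320$ and $0<H\le1/10$, and let $f$ be as in \eqref{quad}. There is $x^0\in S_H$ with $f(x^0)=\mu H^2/32$ and the following property. If \eqref{adm} holds for every step taken from a point with $f\le f(x^0)$, then all steps lie in $[0,1]$ and
\[
f(x^t)\ge\exp\Big(-\frac{4000\,\mu H^2}{\theta LM}\,t\Big)f(x^0)\qquad\forall\,t\ge0.
\]
\end{lemma}

\pf{Lemma~\ref{lem:prism}}
Put $\eta=H\sqrt{\mu/L}$ and $E=\eta^2\le1/100$. In the coordinates $z=(y,h\sqrt{\mu/L})$ we have $f=\frac L2\|z\|^2$, and the vertices become $v_k^-=(u_k,-\eta)$ and $v_k^+=(u_k^\perp,\eta)$. The algorithm visits the pairs $(v_k^-,v_k^+)$ for $k=1,2,\dots$. Note that $\la v_k^-,v_k^+\ra=-E$. At a point $z$, define
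\[
w=\|z\|^2,\qquad m=\eta z_3,\qquad \phi(v)=\la z,z-v\ra,\qquad R_k=\frac{\phi(v_k^-)+\phi(v_k^+)}{m}.
\]
The exact step toward $v$ is $\al^*=\phi(v)/\|v-z\|^2$, and
\begin{equation}\label{gains}
\phi(v_k^-)=w+m-\la y,u_k\ra,\qquad\phi(v_k^+)=w-m-\la y,u_k^\perp\ra .
\end{equation}
Call $z$ \emph{$k$-regular} if $w\le E/16$, $m>0$, $\phi(v_k^\pm)\ge0$ and $R_k\le1/4$. At such a point $\|z\|\le\eta/4\le1/40$, so
\begin{equation}\label{basic}
m\le E/4,\qquad 0.9\le\|v-z\|^2\le1.1\quad\text{for every vertex }v.
\end{equation}
By \eqref{gains}, $\|y\|^2\le2(w+5m/4)^2\le4w^2+7m^2\le(w+7m)/400$. Also $z_3^2=m^2/E\le m/4$. Adding these bounds gives $w\le m/3$.

\emph{Starting point.} Let $w_0=E/16$, and let $m_0>0$ solve $(2+1/E)m_0^2=w_0-2w_0^2$. Take
\[
z^0=\big((w_0+m_0)u_0+(w_0-m_0)u_0^\perp,\ m_0/\eta\big).
\]
Then $\|z^0\|^2=w_0$, so $z^0$ lies in the prism and $f(x^0)=\mu H^2/32$. By \eqref{gains}, $z^0$ is $0$-regular with $R_0=0$.

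\emph{Passing to the next pair.} Let $z$ be $(k-1)$-regular, and put $p=\la y,u_{k-1}\ra$ and $q=-\la y,u_{k-1}^\perp\ra$. By \eqref{gains} and $w\le m/3$, both numbers lie in $[2m/3,4m/3]$. Rotation by $\delta$ gives
\begin{align*}
\phi(v_k^-)-\phi(v_{k-1}^-)&=q\sin\delta+p(1-\cos\delta),\\
\phi(v_k^+)-\phi(v_{k-1}^+)&=p\sin\delta-q(1-\cos\delta).
\end{align*}
Since $\delta\le1/24$, we have $1-\cos\delta\le(\sin\delta)/40$. So both differences are nonnegative, and their sum is at most $3m\delta$. Hence, at the same point $z$,
\begin{equation}\label{rot}
\phi(v_k^\pm)\ge0,\qquad R_k\le R_{k-1}+3\delta .
\end{equation}

\emph{One step.} Let $z$ be $k$-regular, let $\{v,\bar v\}=\{v_k^-,v_k^+\}$, and take a step $\al$ toward $v$. Primes denote values after the step. By \eqref{basic} and \eqref{adm},
\[
\theta\phi(v)/1.1\le\al\le\al^*\le m/3\le10^{-3}.
\]
Direct expansion gives
\begin{align*}
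w'&=w-2\al\phi(v)+\al^2\|v-z\|^2, & \phi'(v)&=(1-\al)\big(\phi(v)-\al\|v-z\|^2\big),\\
m'&=(1-\al)m\pm\al E, & \phi'(\bar v)&=(1-\al)\phi(\bar v)+(w'-w)+\al(w+E).
\end{align*}
Using $\al\|v-z\|^2\le\phi(v)\le E/16$, we obtain
\begin{equation}\label{step}
\begin{aligned}
&w-2\al\phi(v)\le w'\le w, &\qquad& 0\le\phi'(v)\le\phi(v)-0.9\al,\\
&|m'-m|\le0.02\al\le m/100, && (1-\al)\phi(\bar v)\le\phi'(\bar v)\le\phi(\bar v)+0.02\al .
\end{aligned}
\end{equation}
Therefore $R_k'm'\le R_km-0.88\al\le R_km'-0.87\al$, and so
\begin{equation}\label{Rdrop}
R_k'\le R_k-0.8\,\al/m .
\end{equation}
In particular, the new point is $k$-regular.

\emph{Induction.} The first step of pair $k$ multiplies $\phi(v_k^+)$ by at least $0.999$ and $m$ by at most $1.01$. By \eqref{Rdrop}, the two steps of the pair together reduce $R_k$ by at least
\[
\frac{0.8\,\theta}{1.1}\cdot\frac{0.999}{1.01}\,R_k\ge\frac\theta2R_k .
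\]
Let $K=6\delta/\theta=24\pi/(\theta M)\le1/4$, so that $(1-\theta/2)K+3\delta=K$. By \eqref{rot} and induction on $k$, the iterate is $k$-regular with $R_k\le K$ throughout pair $k$.

\emph{Total decrease.} The first $t$ passes contain $Mt/2$ pairs. We sum \eqref{rot} and \eqref{Rdrop} over them, using $R_0=0$ and $R_k\ge0$. This gives $0.8\sum\al/m\le3\delta Mt/2=6\pi t$, where the sum is over all steps. Hence $\sum\al/m\le24t$. Since $m^2\le Ew$, each step satisfies
\[
\frac{w-w'}{w}\le\frac{2\al Km}{w}\le2KE\,\frac\al m\le\frac1{600}.
\]
So $\log(w/w')\le2.02KE\al/m$. Summing, $\log\big(f(x^0)/f(x^t)\big)\le49KEt\le4000Et/(\theta M)$. \done

\subsection{Proof of Theorem~\ref{thm:sub}}
Apply Lemma~\ref{lem:prism} with $\mu=L$ and $H^2=\min\{1,\theta M/T\}/4000$. Then $f(x^T)\ge LH^2/(32e)$, and $D^2\le5$. \done

\subsection{Proof of Theorem~\ref{thm:lin}}
The top face shows that $\psi_S\le2H$. For the lower bound, let $F=F_1\times F_2$ be a nonempty proper face, where $F_1$ is a face of the polygon and $F_2$ is a face of $[-H,H]$. Let $(y,h)\in F$, and let $(y',h')$ be a convex combination of vertices outside $F$. Let $s_1$ be the total weight of those whose horizontal part is outside $F_1$, and $s_2$ the total weight of those whose height is outside $F_2$. Then $s_1+s_2\ge1$ and $|h-h'|\ge2Hs_2$.

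Each vertex and each edge of the polygon has a supporting line from which all other vertices are at distance at least $1-\cos\delta\ge32/M^2\ge2H$. Hence $\|y-y'\|\ge2Hs_1$. The two points are thus at distance at least $2H(s_1^2+s_2^2)^{1/2}\ge\sqrt2H$.

Toward a vertex $(u,\pm H)$, the unconstrained minimizer of \eqref{grad} equals $\al^*$ times
\[
\frac{\|u-y\|^2+(\mu/L)(\pm H-h)^2}{\|u-y\|^2+(\pm H-h)^2}.
\]
If $f\le\mu H^2/32$, then $\|y\|\le1/40$ and this ratio lies in $[1/2,1]$. So Lemma~\ref{lem:prism} applies to both rules with $\theta=1/2$. Finally, $8000H^2\le4000\psi_S^2\le2\cdot10^4\psi_S^2/D^2$. \done

\subsection{Proof of Theorem~\ref{thm:damp}}
(1) Fix a pass $t$. Write $x_i=x^{t,i}$, $g_i=\na f(x_i)$, $d_i=x_i-x_{i-1}$ and $a_t=f(x^t)-f^*$. Optimality of the step gives $\la g_{i-1}+(L/\theta)d_i,\,u-x_i\ra\ge0$ for $u\in\{x_{i-1},v^i\}$. With smoothness, these two choices yield
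\[
f(x_{i-1})-f(x_i)\ge\frac{L}{2\theta}\|d_i\|^2,\qquad\la g_{i-1},x_i-v^i\ra\le\frac{LD}\theta\|d_i\|.
\]
By convexity, $\la g_i,x_M-x_i\ra\le f(x_M)-f(x_i)\le0$, and for some $i$ we have
\begin{align*}
a_{t+1}&\le\la g_M,x_M-v^i\ra
=\la g_M,x_M-x_i\ra+\la g_M-g_{i-1},x_i-v^i\ra+\la g_{i-1},x_i-v^i\ra\\
&\le D\|g_M-g_i\|+D\|g_M-g_{i-1}\|+(LD/\theta)\|d_i\|.
\end{align*}
The last line is at most $3LD^2/\theta$. It is also at most $LD(2\sqrt M+1/\theta)(\sum_j\|d_j\|^2)^{1/2}$. With $\Gamma=(16\theta M+4/\theta)LD^2$, we get $a_1\le\Gamma$ and $a_{t+1}^2\le\Gamma(a_t-a_{t+1})$. Lemma~\ref{lem:rec} completes the proof.

(2) Take $S=[0,1]$, $f(x)=Lx/(4\theta T)$ and $x^0=1$. Each of the $2T$ steps moves by at most $1/(4T)$, so the error is at least $LD^2/(8\theta T)$. This suffices if $\theta M<320$. Otherwise Theorem~\ref{thm:sub} also applies, because damped steps on $\frac L2\|x\|^2$ satisfy \eqref{adm}. We take the worse of the two instances. \done

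\section{Proof of Theorem~\ref{thm:simplex}}
In this appendix, products, quotients, exponentials and logarithms of vectors are taken coordinatewise. We specify $f$ through triples $\cD=(x,g,F)$, consisting of a point, a gradient and a value. For two triples, put
\[
B(\cD',\cD)=F'-F-\la g,x'-x\ra .
\]
By Lemma~\ref{lem:interp}, a finite family of triples comes from an $L_0$-smooth strongly convex function if every ordered pair of distinct members satisfies
\begin{equation}\label{interp}
B(\cD',\cD)>\|g'-g\|^2/L_0 .
\end{equation}
The iterates are identified by the following observation. Let $f$ be strictly convex, and suppose that
\begin{equation}\label{ls}
x^+\in[x,e_j],\qquad x^+\ne e_j,\qquad\la\na f(x^+),x^+\ra=0,\qquad\na f(x^+)_j=0 .
\end{equation}
Then $x^+$ is the unique minimizer of $f$ on the line through $x$ and $e_j$. Both methods therefore move from $x$ to $x^+$ when they visit $e_j$.

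We first set up the objects and lemmas common to both parts. Fix $k\ge2$, and split $\{3,\dots,M\}$ into sets $P,Q,O$ with $|P|=|Q|=k$. Put $b=\one_P-\one_Q$ and $\Lambda=2k+3$. A \emph{cyclic order} is an $M$-periodic map $\pi:\mathbb Z\to[M]$ that is bijective on $[M]$ and has $\pi(0)=1$. Every order of the vertices is a rotation of exactly one cyclic order. Consider the windows of positions $I_1=(0,M/4]$ and $I_2=(M/2,3M/4]$. Call $\pi$ \emph{good} if $\pi(1),\pi(M-2)\in O$ and each window contains
\begin{itemize}
\item[(i)] positions $p_1<p_2$ with $\pi(p_1)\in P$ and $\pi(p_2)\in Q$;
\item[(ii)] positions $q_1<q_2<q_3$ with $\pi(q_1),\pi(q_2),\pi(q_3)\in O$ and $\pi(q_3)=\vartheta\pi(q_1)+(1-\vartheta)\pi(q_2)$ for some $\vartheta\in(0,1)$.
\end{itemize}
Let $\Pi$ be a nonempty set of good cyclic orders, and choose distinct numbers $r_\pi\in(0,1]$ for $\pi\in\Pi$. Define $\lam^\pi\in\R^M$ by
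\[
\lam_j^\pi=\frac{r_\pi^{\,j}}M\quad(j\in O),\qquad\lam_j^\pi=1\quad(j\in\{1\}\cup P\cup Q),\qquad\lam_2^\pi=2-\sum_{j\in O}\lam_j^\pi .
\]
These vectors are positive, and $\|\lam^\pi\|_1=\Lambda$. Let $\lam_{\min}\le1/M$ be the smallest of all their entries.

\begin{lemma}\label{lem:xi}
There are $\beta>0$ and vectors $\xi_p^\pi\in\R^M$, for $\pi\in\Pi$ and $p\in\mathbb Z$, which are $M$-periodic in $p$ and satisfy:

(a) $\la\xi_p^\pi,\one\ra=0$, $\la\xi_p^\pi,b\ra=-1$ and $(\xi^\pi_p)_{\pi(p)}=0$.

(b) $\sum_{l=p+1}^{p+i}(\xi_p^\pi)_{\pi(l)}\le-\beta$ for $1\le i\le M-2$.

(c) $\|\xi_p^\pi\|_1\le2$, $\|\xi_p^\pi/\lam^\pi\|\le3$ and $\|(\xi_{p+1}^\pi-\xi_p^\pi)/\lam^\pi\|\le20/M$.

(d) $\la\xi_p^\pi,\lam^\sigma/\lam^\pi\ra<0$ for all $\sigma\in\Pi\setminus\{\pi\}$.

\noindent If $\Pi=\{\pi\}$ and $r_\pi=1$, one can take $\beta=M^{-2}$.
\end{lemma}

\pf{Lemma~\ref{lem:xi}}
Fix $\pi$. For $a=1,2$, use the positions (i) and (ii) of the window $I_a$ to define
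\[
\zeta_a=\tfrac12\big(e_{\pi(p_2)}-e_{\pi(p_1)}\big)+\lam_{\min}\big(e_{\pi(q_3)}-\vartheta e_{\pi(q_1)}-(1-\vartheta)e_{\pi(q_2)}\big).
\]
Then $\la\zeta_a,\one\ra=0$, $\la\zeta_a,b\ra=-1$, $\|\zeta_a\|_1\le1+2/M$ and $\|\zeta_a/\lam^\pi\|\le2$. In each bracket, the negative entries are visited before the positive one. Hence all partial sums $\sum_{l=p+1}^{p+i}(\zeta_a)_{\pi(l)}$ are nonpositive if $p\notin I_a$ modulo $M$. For $\sigma\neq\pi$, strict convexity of $j\mapsto(r_\sigma/r_\pi)^j$ gives $\la\zeta_a,\lam^\sigma/\lam^\pi\ra<0$.

Choose an $M$-periodic sequence $s_p\in[0,1]$ that equals $0$ on $I_1$, equals $1$ on $I_2$, and has $|s_{p+1}-s_p|\le4/M$. For $0<\beta\le\lam_{\min}/M$, set
\[
\bar\xi_p=s_p\zeta_1+(1-s_p)\zeta_2,\qquad
\xi_p^\pi=\big(1+\beta b_{\pi(p-1)}-\beta b_{\pi(p+1)}\big)\bar\xi_p+\beta\big(e_{\pi(p-1)}-e_{\pi(p+1)}\big).
\]
The vector $\zeta_a$ has a nonzero coefficient only when $p\notin I_a$, and that coefficient is positive. This gives (a) and (b). Part (c) follows from the bounds on $\zeta_a$, together with
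\[
\|(\bar\xi_{p+1}-\bar\xi_p)/\lam^\pi\|\le16/M,\qquad\|(\xi_p^\pi-\bar\xi_p)/\lam^\pi\|\le4\beta+\sqrt2/M\le2/M .
\]
The finitely many strict inequalities (d) hold for $\bar\xi_p$, so they hold for $\xi_p^\pi$ when $\beta$ is small. If $|\Pi|=1$, part (d) is vacuous. \done

We now define the slow trajectories. Let
\begin{equation}\label{eps}
A=2/\beta,\qquad 0<\ep\le(20AM)^{-2},\qquad n_0=2M-3,\qquad a_n=\frac1{64}-\frac{\ep(n-n_0)}{M^2}.
\end{equation}
Set $W^{\pi,n_0}=\lam^\pi$. For $n>n_0$, obtain $W^{\pi,n}$ from $W^{\pi,n-1}$ by multiplying the coordinate $j=\pi(n)$ by $\exp(\ep(A+b_j/M))>1$. For every $n\ge n_0$ with $a_n\ge1/256$, define the \emph{slow triple} $\cD^{\pi,n}$ by
\begin{equation}\label{slow}
x^{\pi,n}=\frac{W^{\pi,n}}{\|W^{\pi,n}\|_1},\qquad g^{\pi,n}=\ep a_n\frac{\xi_n^\pi}{x^{\pi,n}},\qquad F^{\pi,n}=\frac{\ep a_n^2}2 .
\end{equation}
By Lemma~\ref{lem:xi}(a), consecutive slow triples satisfy \eqref{ls} with $j=\pi(n)$.

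\begin{lemma}\label{lem:same}
Any two distinct slow triples of the same $\pi$ satisfy \eqref{interp} with $L_0=2\cdot10^5\Lambda^2$.
\end{lemma}

\pf{Lemma~\ref{lem:same}}
Let $\cD=\cD^{\pi,n}$ and $\cD'=\cD^{\pi,n'}$. Abbreviate $a=a_n$, $a'=a_{n'}$, $\xi=\xi_n^\pi$ and $\xi'=\xi_{n'}^\pi$. Write $n'-n=tM+i$ with $t\in\mathbb Z$ and $0\le i<M$, and put
\[
\Delta=a-a'=\frac{\ep(tM+i)}{M^2}\neq0,\qquad\kappa=\frac{\min\{i,M-i\}}M .
\]
Let $\chi$ be the indicator vector of $\{\pi(n+1),\dots,\pi(n+i)\}$. The signed number of visits to $j$ between $n$ and $n'$ is $t+\chi_j$. Hence
\begin{equation}\label{logratio}
\log\frac{W^{\pi,n'}}{W^{\pi,n}}=\ep At\,\one+\Delta b+\ep\omega,\qquad\text{where}\quad\omega=A\chi+\frac{b\chi}M-\frac{i}{M^2}\,b .
\end{equation}
We claim that $\la\xi,\omega\ra\le-\kappa^2$. If $i=0$, then $\omega=0$ and $\kappa=0$. If $1\le i\le M-2$, Lemma~\ref{lem:xi} gives $\la\xi,\omega\ra\le-A\beta+3/M\le-1$. If $i=M-1$, then $\chi=\one-e_{\pi(n)}$, and Lemma~\ref{lem:xi}(a) gives
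\[
\la\xi,\omega\ra=-\frac1M+\frac{M-1}{M^2}=-\kappa^2 .
\]

By \eqref{eps}, $\ep\|\omega\|_\infty\le2\ep AM\kappa\le\sqrt\ep\,\kappa/10$. Let $\ell=\log(x'/x)$. It equals $\Delta b+\ep\omega$ minus the constant $\log\la x,e^{\Delta b+\ep\omega}\ra$, whose absolute value is at most $\|\Delta b+\ep\omega\|_\infty$. So
\begin{equation}\label{ell}
\|\ell\|_\infty\le2|\Delta|+\sqrt\ep\,\kappa/5\le1/2 .
\end{equation}
Using $|e^s-1-s|\le s^2$ for $|s|\le1$ and $\la\xi,\one\ra=0$, we get
\begin{equation}\label{taylor}
\la\xi,x'/x\ra\le\la\xi,\ell\ra+2\|\ell\|_\infty^2\le-\Delta+16\Delta^2-\ep\kappa^2/2 .
\end{equation}
Since $\la g,x\ra=0$ and $1/256\le a\le1/64$, it follows that
\begin{equation}\label{breg}
B(\cD',\cD)=\ep\Big(\frac{\Delta^2}2-a\Delta-a\la\xi,x'/x\ra\Big)\ge\frac{\ep\Delta^2}4+\frac{\ep^2\kappa^2}{512}\ge\frac{\ep^2(\Delta^2+\kappa^2)}{512}.
\end{equation}

It remains to bound the difference of the gradients, which is
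\[
g'-g=\ep a\,\frac{\xi'-\xi}{x}+\ep\,\frac{\xi'}{x}\,\big(a'e^{-\ell}-a\one\big).
\]
Applying \eqref{ell} to the indices $n_0$ and $n$ shows that $x\ge\lam^\pi/(2\Lambda)$. Lemma~\ref{lem:xi}(c) and periodicity give $\|(\xi'-\xi)/\lam^\pi\|\le20\kappa$. Moreover,
\[
\|a'e^{-\ell}-a\one\|_\infty\le|\Delta|+\|\ell\|_\infty/32\le2|\Delta|+\kappa .
\]
Thus $\|g'-g\|\le12\Lambda\ep(|\Delta|+\kappa)$, and $\|g'-g\|^2\le288\Lambda^2\ep^2(\Delta^2+\kappa^2)$. As $288\cdot512<2\cdot10^5$, the lemma follows from \eqref{breg}. \done

In both parts of the theorem we take $\ep=M/(128T)$. Suppose that $f$ interpolates the slow triples of $\pi$, and that $x^T=x^{\pi,n}$ with $n_0\le n\le n_0+TM$. Then $a_n\ge1/128$, while the last slow triple has $a\le1/200$. Hence
\begin{equation}\label{final}
f(x^T)-f^*\ge\frac\ep2\big(128^{-2}-200^{-2}\big)\ge10^{-5}\ep .
\end{equation}
Multiplying $f$ by $L/L_0$ makes it $L$-smooth and does not change the iterates. The error is then at least $cML/(\Lambda^2T)$.

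\subsection{Proof of Theorem~\ref{thm:simplex} (1)}
Take $k=2$. A good cyclic order $\pi$ exists for $M\ge24$. Let $\Pi=\{\pi\}$, $r_\pi=1$ and $\beta=M^{-2}$. The condition on $\ep$ in \eqref{eps} reads $\ep\le1/(1600M^6)$, which holds for $T\ge13M^7$. Lemmas~\ref{lem:same} and~\ref{lem:interp} provide $f$. After relabeling the coordinates, the prescribed order is $\pi(n_0+1),\dots,\pi(n_0+M)$. Start from $x^0=x^{\pi,n_0}$. By \eqref{ls} we have $x^T=x^{\pi,n_0+TM}$, so \eqref{final} applies. \done

\subsection{Proof of Theorem~\ref{thm:simplex} (2)}
Choose $k\ge2$ with $4(7/8)^k\le\rho/2$, and let $\Pi$ be the set of all good cyclic orders. A uniform order induces a uniform cyclic order. Condition (i) holds in a window if its first half meets $P$ and its second half meets $Q$. So (i) fails in some window with probability at most $4(7/8)^k$.

Each window has at least $M/4-2k-1$ positions with labels in $O$. Condition on these positions and group them into disjoint triples. The triples satisfy (ii) independently, each with probability $1/3$. Also, $\pi(1),\pi(M-2)\in O$ with probability tending to $1$ as $M\to\infty$. Thus at least a fraction $1-\rho$ of the orders are rotations of good cyclic orders once $M\ge M_\rho$.

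Fix such an $M$, and fix the numbers $r_\pi$ and $\beta$. From now on, $O(\cdot)$ and $o(\cdot)$ refer to $\ep\to0$, and may depend on these data. Define
\[
X^\pi(\tau)=\lam^\pi e^{\tau b},\qquad Z(\tau)=\|X^\pi(\tau)\|_1=3+2k\cosh\tau,
\]
and note that $Z$ does not depend on $\pi$. With $\tau_n=1/64-a_n$, equation \eqref{logratio} gives
\begin{equation}\label{limit}
x^{\pi,n}=X^\pi(\tau_n)/Z(\tau_n)+o(1)\qquad\text{uniformly in }\pi\text{ and }n.
\end{equation}
All slow gradients and values are $O(\ep)$.

\begin{lemma}\label{lem:cross}
If $\ep$ is small enough, slow triples of different orders satisfy \eqref{interp}.
\end{lemma}

\pf{Lemma~\ref{lem:cross}}
Let $\cD=\cD^{\pi,n}$ and $\cD'=\cD^{\sigma,n'}$ with $\sigma\ne\pi$. Put $\xi=\xi_n^\pi$, $\Delta=\tau_{n'}-\tau_n$ and $z=Z(\tau_n)/Z(\tau_{n'})\ge1/2$. The vectors $\lam^\sigma$ and $\lam^\pi$ agree on the support of $b$, so
\[
(\lam^\sigma/\lam^\pi)\,e^{\Delta b}=e^{\Delta b}+\lam^\sigma/\lam^\pi-\one .
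\]
By \eqref{limit},
\[
\la\xi,x'/x\ra=\la\xi,ze^{\Delta b}\ra+z\la\xi,\lam^\sigma/\lam^\pi\ra+o(1).
\]
Since $|\log z|\le|\Delta|$, the computation \eqref{taylor} with $\omega=0$ bounds the first term by $-\Delta+16\Delta^2$. The identity in \eqref{breg} and Lemma~\ref{lem:xi}(d) then give
\[
B(\cD',\cD)/\ep\ge\big|\la\xi,\lam^\sigma/\lam^\pi\ra\big|/512-o(1).
\]
The inner product takes finitely many values, all nonzero. Since $\|g'-g\|^2=O(\ep^2)$, the lemma follows. \done

It remains to lead the algorithm from the common starting point $x^0=e_2$ to $x^{\pi,n_0}$. Let $0<\nu<\lam_{\min}/2$, and set $W^{\pi,0}=W^0:=e_1+\nu e_2$. For $1\le l\le n_0$, obtain $W^{\pi,l}$ from $W^{\pi,l-1}$ by setting the coordinate $\pi(l)$ to
\[
\nu(1+l/M)\quad\text{if }l\le M-3,\qquad\qquad\lam^\pi_{\pi(l)}\quad\text{if }l\ge M-2 .
\]
Each step increases that coordinate, except that $W^{\pi,M}=W^{\pi,M-1}$. At the end $W^{\pi,n_0}=\lam^\pi$, in agreement with the earlier definition. Let
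\[
\cY=\{e_2\}\cup\{W^{\pi,l}:\pi\in\Pi,\ 0\le l<n_0\},\qquad\cK=\{X^\pi(\tau):\pi\in\Pi,\ 0\le\tau\le1/64\}.
\]
For $l\le M-3$, the vector $W^{\pi,l}$ determines $l$ and $\pi(1),\dots,\pi(l)$. For $l\ge M-2$, it has an entry $r_\pi^{\,j}/M>2\nu$ with $j\in O$. It therefore determines $\pi$, and it determines $l$ apart from the coincidence at $M-1$ and $M$. We call $l$ the \emph{level} of the vector, using $M-1$ in the ambiguous case, and we give $e_2$ level $-1$.

Order $\cY$ by increasing level. Within a level $l\ge M-1$, order by decreasing $r_\pi$, and within any other level order arbitrarily. The \emph{successors} of $W\in\cY$ are the later elements of $\cY$ and all elements of $\cK$.

\begin{lemma}\label{lem:start}
If $\nu$ is small enough, then for each $W\in\cY$ there is $\gamma\in\R^M$ such that:

(a) $\la\gamma,W\ra=0$, and $\la\gamma,W'\ra<0$ for every successor $W'$ of $W$.

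(b) $\gamma_{\pi(l)}=0$ whenever $W=W^{\pi,l}$, and $\gamma=-e_1$ if $W=e_2$.
\end{lemma}

\pf{Lemma~\ref{lem:start}}
Every successor has $W'_1=1$ and $W'\ge W^0$. This settles the case $W=e_2$. For $W=W^0$, take $\gamma=-\sum_{j\ge3}e_j$. Every successor has a positive coordinate in $O$, because good orders have $\pi(1)\in O$. Now let $W=W^{\pi,l}$ have level $l\ge1$.

\emph{Case $1\le l\le M-2$.} Let $J=\{\pi(1),\dots,\pi(l)\}$ and $N=[M]\setminus(J\cup\{1\})\neq\emptyset$. Set $\gamma_j=W_j-W_{\pi(l)}$ on $J$ and $\gamma_j=-C$ on $N$, and choose $\gamma_1$ so that $\la\gamma,W\ra=0$. Then (b) holds, and
\begin{equation}\label{sep}
\la\gamma,W'\ra=\sum_{j\in J}(W_j-W_{\pi(l)})(W_j'-W_j)-C\sum_{j\in N}(W_j'-W_j^0).
\end{equation}
Suppose first that $W'=W^{\sigma,l}$ has the same level and the same set $J$. Then the second sum vanishes, and there are three possibilities.
\begin{itemize}
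\item If $l\le M-3$, then $W'$ is a nontrivial rearrangement of $W$ on $J$. The first sum equals $-\frac12\|W'-W\|^2<0$.
\item If $l=M-2$ and $\sigma(l)=\pi(l)$, the term $j=\pi(l)$ vanishes, and the same argument applies on $J\setminus\{\pi(l)\}$. The rearrangement is nontrivial because $\sigma\ne\pi$.
\item If $l=M-2$ and $\sigma(l)\ne\pi(l)$, the first sum tends to $-\lam^\pi_{\pi(l)}\lam^\sigma_{\sigma(l)}<0$ as $\nu\to0$.
\end{itemize}
Every other successor exceeds $W^0$ by at least $\nu/M$ in some coordinate of $N$. The first sum in \eqref{sep} is bounded, so $\la\gamma,W'\ra<0$ if $C$ is large enough in terms of $\nu$.

\emph{Case $M-1\le l\le2M-4$.} Let $U=\{j:W_j<\lam_{\min}\}$ be the set of coordinates that have not yet received their final value. It is nonempty, and it contains none of $1$, $\pi(l)$ and $j_0:=\pi(M-2)\in O$. Set
\[
\gamma=\frac{e_{j_0}}{W_{j_0}}-\frac{\one_U}{\la\one_U,W\ra}.
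\]
Then $\la\gamma,W\ra=0$ and (b) holds. If $W_j'\ge\lam_{\min}$ for some $j\in U$, then
\[
\la\gamma,W'\ra\le\frac1{\lam_{\min}}-\frac{\lam_{\min}}{2M\nu},
\]
which is negative for small $\nu$. Otherwise $W'=W^{\sigma,l}$ has the same level and the same set $U$. In that case $\la\one_U,W'\ra=\la\one_U,W\ra$, so $\la\gamma,W'\ra=(r_\sigma/r_\pi)^{j_0}-1$. This is negative by the ordering within the level. \done

Fix $\nu$ and the vectors $\gamma=\gamma(W)$ of Lemma~\ref{lem:start}. None of them depends on $\ep$. To each $W\in\cY$ we attach a triple
\[
\cD_W=\big(W/\|W\|_1,\ \ep s_W\gamma(W),\ \ep F_W\big),
\]
choosing $F_W$ and $s_W>0$ independently of $\ep$, from the last element of $\cY$ to the first. At the turn of $W$, let $\cD'=(x',g',F')$ range over the slow triples and the triples already chosen.

The quantities $F'/\ep$ and $g'/\ep$ are bounded. So we can first choose $F_W$ large enough that $B(\cD_W,\cD')\ge\ep$; this quantity does not involve $s_W$. By Lemma~\ref{lem:start}(a), compactness of $\cK$ and \eqref{limit}, the numbers $\la\gamma(W),x'\ra$ are bounded above by a negative constant for all small $\ep$. So we can then choose $s_W$ large enough that $B(\cD',\cD_W)\ge\ep$.

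All gradients are $O(\ep)$, so these pairs satisfy \eqref{interp} when $\ep$ is small. Lemmas~\ref{lem:same} and~\ref{lem:cross} cover the remaining pairs. Hence, for $\ep=M/(128T)$ and $T$ large enough, Lemma~\ref{lem:interp} gives a single $L_0$-smooth strongly convex $f$ that interpolates all of the triples.

Run either method from $x^0=e_2$ in any rotation of a good $\pi$. The gradient at $e_2$ is a multiple of $e_1$, so the iterate stays at $e_2$ until $e_1$ is visited. By \eqref{ls} and Lemma~\ref{lem:start}, that visit leads to $W^0/\|W^0\|_1$. By \eqref{ls}, Lemma~\ref{lem:start} and \eqref{slow}, the iterate $n$ steps later is $W^{\pi,n}/\|W^{\pi,n}\|_1$. After $T\ge3$ passes we have $n_0\le(T-1)M\le n<TM$. So \eqref{final} applies, and the theorem holds with $c_\rho=c/\Lambda^2$. \done

\section{Proofs for Section~\ref{sec:app}}

\pf{Corollary~\ref{cor:ball}}
Replace the function $f$ of Theorem~\ref{thm:simplex} by $f(x)-C\la\one,x\ra$, where $C>\max_{\Delta_M}\|\na f\|$. At a point $x\in\Delta_M$, the slope toward $-e_j$ is $2C-\la\na f(x),e_j+x\ra>0$, and the weight of $-e_j$ in any representation of $x$ is zero. So neither method moves when it visits $-e_j$. The line searches toward $e_j$ are unchanged, since the added term is constant on those lines. The minimum over the ball is at most the minimum over $\Delta_M$. Finally, a uniform order of the $2M$ vertices induces a uniform order of $e_1,\dots,e_M$. \done

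\pf{Corollary~\ref{cor:lasso}}
Take the prism of Theorem~\ref{thm:sub} with $L=\theta=1$, and let $V\in\R^{3\times M}$ have the columns \eqref{prism}. Obtain $X$ by appending the row $\one^\top$ to $V$, and put $y=(0,0,0,2)$. Then $f^*=1/2$, and $f(x)-f^*=\frac12\|Vx\|^2$ on $\Delta_M$. Choose $x^0\in\Delta_M$ so that $Vx^0$ is the starting point in the prism.

At any $x\in\Delta_M$ with $\|Vx\|\le1/40$, the slope toward $-e_j$ is $2-\la Vx,v^j+Vx\ra>0$. As above, that visit has no effect. The line search toward $e_j$ is the line search toward $v^j$ in the prism. So $Vx^t$ is the sequence of Theorem~\ref{thm:sub}. \done

\section{Technical results}

\begin{lemma}\label{lem:rec}
[Lemma C.2 of \cite{mw}] Let $\Gamma>0$. If nonnegative numbers $a_t$ satisfy $a_{t+1}^2\le\Gamma(a_t-a_{t+1})$ for all $t\ge1$, then $a_t\le\max\{a_1,2\Gamma\}/t$.
\end{lemma}

\begin{lemma}\label{lem:interp}
Let $(x_i,g_i,F_i)$ be a finite family of triples in which every ordered pair of distinct members satisfies \eqref{interp}. Then there is an $L_0$-smooth strongly convex function $f$ on the whole space with $f(x_i)=F_i$ and $\na f(x_i)=g_i$ for all $i$.
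\end{lemma}

\pf{Lemma~\ref{lem:interp}}
Corollary 1 of \cite{thg} states that a finite family is interpolated by an $L'$-smooth convex function if and only if
\[
F_i-F_j-\la g_j,x_i-x_j\ra\ge\|g_i-g_j\|^2/(2L')\qquad\text{for all }i,j.
\]
The inequalities \eqref{interp} are strict. So for a small $\mu\in(0,L_0/2]$, the triples $(x_i,\,g_i-\mu x_i,\,F_i-\frac\mu2\|x_i\|^2)$ satisfy this condition with $L'=L_0/2$. Add $\frac\mu2\|x\|^2$ to their interpolant. \done

\end{document}
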